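\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newtheorem{algo}{Algorithm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\xs}{x^{\star}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Optimal Time-Data Tradeoffs in Sparse Signals Recovery via a Screened Proximal-Gradient Homotopy Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how the time needed to recover an $s$-sparse vector in $\RR^n$ depends on the number $m$ of random measurements. Lv, Cui, and Liu proved that the proximal-gradient homotopy method converges linearly, at a cost of order $mn$ per iteration. Under the same sub-Gaussian assumptions, we show that a screened variant reaches relative accuracy $\eps$ from noiseless data in $O(ns+ms\log(1/\eps))$ operations in total. For $m\ll n$ this can be less than the cost of one gradient. For Gaussian measurements the leading term falls to $ns/\log(m/s)$, and we prove that no algorithm can improve on it. Both the upper and the lower bounds extend to noisy data.
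\end{abstract}

\section{Introduction}
Many tasks in signal processing and statistics call for the recovery of a sparse signal from linear measurements
\begin{equation}\label{model}
y=A\xs+\omega .
\end{equation}
Here $A\in\RR^{m\times n}$ with $m\le n$, the signal $\xs$ has at most $s$ nonzero entries, and $\omega$ is noise. A common approach is the penalized procedure
\begin{equation}\label{pen}
\min_x\ \lambda\mathcal R(x)+\tfrac12\|Ax-y\|^2,
\end{equation}
where $\mathcal R$ promotes sparsity. The proximal-gradient homotopy method \cite{XZ} applies proximal-gradient steps to \eqref{pen} while lowering $\lambda$.

The amount of data that convex recovery requires is well understood \cite{ALMT}. Less is known about how data can be exchanged for time \cite{CJ}. Oymak, Recht, and Soltanolkotabi \cite{ORS} related the convergence rate of projected gradient descent to $m$. Oymak and Soltanolkotabi \cite{OS} treated the homotopy method under a resampling assumption, which Lv, Cui, and Liu \cite{LCL} removed. For sub-Gaussian rows, $\|\omega\|\le\delta$, $\|\xs\|\le\Delta_0$, and $m\gtrsim s\log(en/s)$, their main theorem gives
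\begin{equation}\label{old}
\|x_t-\xs\|\lesssim\rho^t\Delta_0+\frac{\rho\delta}{\sqrt m},\quad
\rho\asymp\sqrt{\frac{s\log(en/s)}{m}} .
\end{equation}

These results count iterations, and an iteration costs $mn$ operations. The running time that \eqref{old} certifies for error $\eps$ is therefore at best of order $ns\log(en/s)\log(\Delta_0/\eps)$, and it grows with $m$ beyond the minimal sample size.

This paper counts operations. Let $\nu$ be the noise level per measurement, and put
\begin{equation}\label{kT}
k=s\Big(1+\frac{\nu^2}{\eps^2}\Big),\qquad T=\Big\lceil\log_2\frac{6\Delta_0}{\eps}\Big\rceil .
\end{equation}
Under the assumptions of \cite[Theorem 1]{LCL}, we reach any accuracy down to the same noise floor in $O(nk+msT)$ operations (Theorem \ref{thm1}). In the noiseless case both logarithms thus disappear from the leading term. For Gaussian data, further measurements reduce that term to $nk/\log(m/k)$ (Theorem \ref{thm2}). Every algorithm must read this many entries of $A$, even without noise (Theorem \ref{thm3}).

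\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $a_i$ for the $i$th column of $A$, and $S=\supp(\xs)$. The letters $c,C,C',\dots$ denote positive absolute constants. The set of $2s$-sparse unit vectors in $\RR^n$ is denoted by $\mathcal S$.

\begin{definition}[Sub-Gaussian norm and Gaussian complexity]
For a random vector $a$, $\|a\|_{\psi_2}$ is the least $K$ such that $\EE\exp(\langle a,u\rangle^2/K^2)\le2$ for all unit vectors $u$. The Gaussian complexity of $\mathcal S$ is $\gamma=\EE\sup_{u\in\mathcal S}|\langle g,u\rangle|$, where $g\sim\mathcal N(0,I_n)$. One has $\gamma^2\asymp s\log(en/s)$ \cite[Section 10.3]{V}.
\end{definition}

\begin{definition}[Running time]
An arithmetic operation or comparison of real numbers, a memory access, and a uniform random draw each count as one operation. Accessing an entry of $A$ is called a \emph{read}. No free preprocessing of $A$ is allowed.
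\end{definition}

As in \cite{LCL}, the analysis rests on two restricted quantities,
\[
\rho_{2s}=\sup_{u,v\in\mathcal S}\Big\langle v,\Big(I-\frac{A^TA}{m}\Big)u\Big\rangle,\quad
\zeta=\sup_{v\in\mathcal S}\frac{\langle Av,\omega\rangle}{m}.
\]

\begin{fact}[{\cite[Lemmas 3 and 4]{LCL}}]\label{rip}
Let the rows of $A$ be independent, centered, and isotropic, with $\psi_2$-norm at most $K$. Let $\omega$ be fixed with $\|\omega\|\le\delta$. If $\sqrt m\ge CK^2(\gamma+\eta)$, then with probability at least $1-3e^{-\eta^2}$,
\[
\rho_{2s}\le C'K^2\frac{\gamma+\eta}{\sqrt m},\qquad \zeta\le C'K(\gamma+\eta)\frac{\delta}{m}.
\]
\end{fact}

\begin{fact}[Ville's inequality]\label{ville}
If an adapted sequence obeys $\EE[e^{Y_j}\mid\text{past}]\le1$, then with probability at least $1-e^{-u}$ all its partial sums are at most $u$. Consequently, if $0\le W_j\le B$ is adapted, then with probability at least $1-e^{-u}$,
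\begin{equation}\label{conc}
\sum_jW_j\le2\sum_j\EE[W_j\mid\text{past}]+Bu .
\end{equation}
The second statement uses $e^w\le1+2w$ on $[0,1]$.
\end{fact}

\section{Time-Data Tradeoffs under Sub-Gaussian Measurements}
We take $\mathcal R=\|\cdot\|_0$, step size $1/m$, and $\lambda_t=m\theta_t^2/2$, where $\theta_t=2^{-t}\Delta_0/\sqrt s$. The proximal map is then hard thresholding at $\theta_t$. Starting from $x_0=0$, let
\[
r_t=y-Ax_t,\qquad c_t=A^Tr_t/m,\qquad z_t=x_t+c_t .
\]
We evaluate $z_t$ only on a working set $\Omega_t\supseteq\supp(x_t)$, and update
\begin{equation}\label{update}
x_{t+1,i}=z_{t,i}\,\mathbf 1\{i\in\Omega_t,\ |z_{t,i}|\ge\theta_t\}.
\end{equation}

Put $V_t=2\|r_t\|^2/m$. If $\|a_i\|^2\le2m$, then $c_{t,i}^2\le V_t$. So when $V_t<\theta_t^2$ no new coordinate can enter, and we set $\Omega_t=\supp(x_t)$. Otherwise each column $i\notin\supp(x_t)$ undergoes the following \emph{screening test}, with a confidence parameter $\Lambda\ge1$. A sample is
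\[
Z=\frac{\|r_t\|^2}{m}\,\frac{A_{Ji}}{r_{t,J}},\qquad \PP(J=j)=\frac{r_{t,j}^2}{\|r_t\|^2}.
\]
Let $b_t=\lceil1024\Lambda V_t/\theta_t^2\rceil$. For $l=0,1,\dots$, as long as $2^lb_t\le m$, draw $2^lb_t$ samples. If their empirical moments satisfy
\begin{equation}\label{discard}
|\overline Z|\le\theta_t/2\quad\text{and}\quad\overline{Z^2}\le15V_t ,
\end{equation}
discard the column and stop. A column that is never discarded joins $\Omega_t$, and $c_{t,i}$ is computed exactly. All draws are independent. Each costs $O(1)$ after an $O(m)$ setup per iteration \cite{Vose}.

\begin{lemma}[Screening test]\label{test}
Suppose $\|a_i\|^2\le2m$. The test of column $i$, including the exact evaluation, makes at most $3m$ reads. If $|c_{t,i}|\le\theta_t/4$, it makes at most $3b_t$ reads on average. If $|c_{t,i}|\ge\theta_t$, the column is discarded with probability at most $2\exp(-8\Lambda c_{t,i}^2/\theta_t^2)$.
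\end{lemma}

The test may discard columns of the support. To measure the loss, let $h_t=x_t-\xs$, $\xi_t=z_t-\xs$, and
\begin{gather*}
B_t=\{i\notin\supp(x_t):|\xs_i|>2\theta_t,\ |\xi_{t,i}|\le|\xs_i|/2\},\\
X_t=\|h_t\|^2/\theta_t^2,\qquad M_t=\|\xs_{B_t\setminus\Omega_t}\|^2/\theta_t^2 .
\end{gather*}
In this notation, the analysis of \cite{LCL} keeps each $X_t$ of order $s$. Since the cost of screening is governed by $X_t$, we need the same bound for the \emph{sum} over all iterations.

\begin{lemma}[Implicit constraint and summable errors]\label{sum}
Suppose $\|\xs\|\le\Delta_0$, $0<\eps\le\Delta_0$, and
\begin{equation}\label{det}
\rho_{2s}\le1/50,\qquad \zeta\le\eps/48 .
\end{equation}
Let $t\le T$, and let the sets $\Omega_j\supseteq\supp(x_j)$ satisfy
\begin{equation}\label{miss}
\sum_{j\le u}(M_j-X_j/50)\le2s\quad\text{for all }u<t .
\end{equation}
Then $|\supp(x_t)\setminus S|<s$ and $\sum_{j\le t}X_j\le36s$. If $t<T$, fewer than $s$ indices have $|\xi_{t,i}|>\theta_t/4$.
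\end{lemma}

The two lemmas lead to our first tradeoff.

\begin{theorem}[Time-data tradeoffs under sub-Gaussian measurements]\label{thm1}
In the model \eqref{model}, let $\|\xs\|_0\le s$ and $\|\xs\|\le\Delta_0$, and let $A,\omega$ be as in Fact \ref{rip}. Put $\nu=\delta/\sqrt m$ and $\Lambda=\max\{1,\eta^2/s\}$. Suppose $0<\eps\le\Delta_0$ and
\begin{equation}\label{cond}
\sqrt m>CK^2(\gamma+\eta),\qquad \eps\ge C'K(\gamma+\eta)\frac\delta m .
\end{equation}
Then, with probability at least $1-5e^{-\eta^2}$,
\begin{equation}\label{rate}
\|x_t-\xs\|\le6\cdot2^{-t}\Delta_0\quad(0\le t\le T),
\end{equation}
so that $\|x_T-\xs\|\le\eps$, and all $T$ iterations together take at most
\begin{equation}\label{time1}
C''(\Lambda nk+msT)
\end{equation}
operations. More generally, for any fixed $A$ and $\|\omega\|\le\delta$ obeying \eqref{det}, and any $\Lambda\ge1$, both conclusions hold with probability at least $1-2e^{-\Lambda s}$ over the draws of the test.
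\end{theorem}

\begin{remark}[Comparison with the homotopy bound]
The sample size and the noise floor in \eqref{cond} are those of \cite[Theorem 1]{LCL}, up to absolute constants. Let $\eta^2\le s$. Then $nk=ns$ without noise, and even at the noise floor $nk=O(mn/\log(en/s))$. For every $\eta$, \eqref{time1} is $O(mn+msT)$. The rate in \eqref{old} has $\log(1/\rho)\lesssim n/s$, so \eqref{time1} never exceeds the time certified there by more than a constant factor.
\end{remark}

\begin{remark}[Related works]
Hard thresholding with a decreasing threshold was analyzed by Jiao, Jin, and Lu \cite{JJL} and by Ndaoud \cite{N}. These methods, like CoSaMP \cite{NT}, compute a full gradient in every iteration. The stochastic method of \cite{JKT} reads on the order of $s\log n$ full rows to halve the error. Grouping coefficients by magnitude to bound total work goes back at least to \cite{NT}, and our support bound follows \cite{LCL,N}.

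The estimator $Z$ is the $\ell_2$-sampling of Clarkson, Hazan, and Woodruff \cite{CHW}. Discarding null coordinates in rounds comes from distilled sensing and sequential thresholding \cite{HCN,MN}. Saad, Blanchard, and Arlot \cite{SBA} combine such elimination with matching pursuit on a stream of fresh samples. Decoding in time sublinear in $n$ is possible if $A$ may be designed \cite{GLPS} or preprocessed \cite{JTD}, neither of which is allowed here. We know of no earlier bound with leading term $O(ns)$ in the present model.
\end{remark}

\begin{algo}[Screened proximal-gradient homotopy]\label{alg}
Given $A,y,s,\Delta_0,\eps,\Lambda$, set $x_0=0$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item Compute $r_t$ and $V_t$, and set $\Omega_t=\supp(x_t)$.
\item If $V_t\ge\theta_t^2$, test the other columns and add those not discarded to $\Omega_t$.
\item Apply \eqref{update}, storing $x_{t+1}$ as a sparse vector.
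\end{enumerate}
Return $x_T$.
\end{algo}

\section{Time-Data Tradeoffs under Gaussian Measurements}
Now let $A$ have i.i.d.\ $\mathcal N(0,1)$ entries, and let $\omega$ be independent of $A$. A row with an unusually large residual says more about the missing coordinates than a typical row, and a larger sample contains more extreme rows. The same principle underlies selective genotyping \cite{LB}.

We run Algorithm \ref{alg} with $\Lambda=1$ on the first $\lceil m/2\rceil$ rows and keep the others in reserve. Put
\[
\tau^2=\frac14\log\frac mk,\quad \hat\sigma_t^2=\frac{V_t}2,\quad b_t'=\Big\lceil\frac{1024V_t}{\tau^2\theta_t^2}\Big\rceil .
\]
When $V_t\ge\theta_t^2$, the columns first pass through a \emph{prefilter}, which has one round for each $l\ge0$ with $2^l\le\tau^2$. In round $l$, scan unused reserve rows and compute $e_j=y_j-(Ax_t)_j$, until a set $J_l$ of $2^lb_t'$ rows with $|e_j|\ge\tau\hat\sigma_t$ has been collected. For each remaining column $i\notin\supp(x_t)$ compute
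\[
U_{l,i}=\hat\sigma_t^2\sum_{j\in J_l}e_jA_{ji}\Big/\sum_{j\in J_l}e_j^2 ,
\]
and discard the column if $|U_{l,i}|\le\theta_t/2$. Only the survivors undergo the screening test. The method fails if the reserve runs out.

\begin{theorem}[Time-data tradeoffs under Gaussian measurements]\label{thm2}
Let $\omega\sim\mathcal N(0,\nu^2I)$ with $\nu\ge0$, and let $\|\xs\|_0\le s$, $\|\xs\|\le\Delta_0$, $0<\eps\le\Delta_0$. If $m\ge Ck\log(en/s)$, then with probability at least $1-C'e^{-s}$ the prefiltered method satisfies \eqref{rate} and takes at most
\begin{equation}\label{time2}
C''\Big(\frac{nk}{\log(m/k)}+(ms+n)T\Big)
\end{equation}
operations.
\end{theorem}

For the converse, consider any randomized algorithm that is given $y$ and all parameters, computes without limit, and adaptively reads at most $N$ entries of $A$. Call it \emph{$\eps$-accurate} if its output obeys $\PP(\|\hat x-\xs\|\le\eps)\ge3/4$ for every $s$-sparse $\xs$ with $\|\xs\|\le8\eps$.

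\begin{theorem}[Lower bounds for all algorithms]\label{thm3}
Let $A$ be standard Gaussian and $n\ge Cs$. Every $\eps$-accurate algorithm satisfies the following.
\begin{enumerate}
\item[(a)] If $\omega$ has i.i.d.\ centered Laplace entries of variance $\nu^2\ge\eps^2$, then $N\ge cnk$.
\item[(b)] If $\omega\sim\mathcal N(0,\nu^2I)$ with $\nu\ge0$, $m\ge Ck$, and $s\ge C\log m$, then $N\ge cnk/\log(m/k)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Sharpness]
By (a), the term $nk$ in Theorem \ref{thm1} cannot be improved for general noise when $\eps\le\nu$. Suppose next that the assumptions of Theorem \ref{thm2} and of (b) hold, that $\Delta_0\ge8\eps$, and that $T\log(m/k)\le\min\{n/m,s\}$. Then the first term of \eqref{time2} dominates, and the optimal running time is
\[
\Theta\Big(\frac{nk}{\log(m/k)}\Big).
\]
No hardness conjecture is involved. For example, let $s=n^{\alpha}$ with $0<\alpha<1$, $\nu=0$, and $\eps=\Delta_0/n$. The time certified by \eqref{old} is at best of order $ns\log^2n$. The optimal time is of order $ns/\log\log n$ at $m\asymp s\log n$, and of order $ns/\log n$ at $m=n^{\alpha'}$ with $\alpha<\alpha'<1$.
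\end{remark}

\section{Conclusion}
We have shown that the guarantee of \cite{LCL} for sparse signals can be met without forming full gradients, and we have identified the optimal time-data tradeoff for Gaussian measurements. The upper bounds rest on the summability of the normalized errors along the homotopy path. We have not shown that the terms proportional to $T$ are necessary, and we leave the low-rank case open.

\appendices
\section{Proofs of Lemmas \ref{test}, \ref{sum} and Theorem \ref{thm1}}

\begin{proof}[Proof of Lemma \ref{test}]
We drop the index $t$. We have $\EE Z=c_i$ and $\EE Z^2\le\|r\|^2\|a_i\|^2/m^2\le V$. The rounds make at most $2m$ reads, and the exact evaluation makes $m$.

Let $|c_i|\le\theta/4$. By the inequalities of Chebyshev and Markov, the column survives a round with probability at most $1/64+1/15<1/4$. The rounds therefore make at most $\sum_l4^{-l}2^lb=2b$ reads on average. If there are $l_*$ rounds, then $2^{l_*}b>m$, so the exact evaluation adds at most $4^{-l_*}m\le b$ on average.

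Let $c_i\ge\theta$; the case $c_i\le-\theta$ is symmetric. We use a standard self-normalization argument. The derivative of $\log(1+w+w^2/2)-w+w^2/2$ has the sign of $w$, so $e^{w-w^2/2}\le1+w+w^2/2$ on $\RR$. Hence, for $u>0$,
\[
\EE e^{-uZ-u^2Z^2/2}\le e^{-uc_i+u^2V/2}.
\]
By Markov's inequality with $u=c_i/(32V)$, the event \eqref{discard} has probability at most
\[
e^{2^lb(-uc_i/2+8u^2V)}=e^{-2^lbc_i^2/(128V)}\le e^{-8\cdot2^l\Lambda c_i^2/\theta^2}
\]
in round $l$. Summing over $l$ proves the last claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sum}]
By \eqref{kT}, $\eps/12<\sqrt s\,\theta_T\le\eps/6$, and so $\zeta\le\sqrt s\,\theta_T/4$. We use induction on $t$. The first two claims hold at $t=0$, where $X_0\le s$. Suppose they hold up to some $t<T$. Then $h_t$ is $2s$-sparse. Since $\xi_t=(I-A^TA/m)h_t+A^T\omega/m$, every index set $J$ with $|J|\le2s$ obeys
\begin{equation}\label{xi}
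\|(\xi_t)_J\|\le\rho_{2s}\|h_t\|+\zeta\le\Big(\frac6{50}+\frac18\Big)\sqrt s\,\theta_t .
\end{equation}
The right side is less than $\sqrt s\,\theta_t/4$, which gives the third claim. As $z_t=\xi_t$ outside $S$, the set $\Gamma=\supp(x_{t+1})$ has $|\Gamma\setminus S|<s$.

For $i\in\Gamma$ we have $h_{t+1,i}=\xi_{t,i}$. For $i\in S\setminus\Gamma$ we have $h_{t+1,i}=-\xs_i$. If such an $i$ has $|\xs_i|>2\theta_t$ and $|\xs_i|\ge2|\xi_{t,i}|$, then $|z_{t,i}|>\theta_t$, and therefore $i\in B_t\setminus\Omega_t$. Thus
\[
\|h_{t+1}\|^2\le4\|(\xi_t)_{S\cup\Gamma}\|^2+\theta_t^2(P_t+M_t),
\]
where $P_t=\sum_i(\xs_i/\theta_t)^2\,\mathbf 1\{|\xs_i|\le2\theta_t\}$. The first inequality of \eqref{xi} now yields
\begin{equation}\label{rec}
X_{t+1}\le32\rho_{2s}^2X_t+32\zeta^2/\theta_t^2+4P_t+4M_t .
\end{equation}
The contributions of one coordinate to $\sum_jP_j$ form a geometric sequence with ratio $4$ and largest term at most $4$. Hence $\sum_jP_j\le16s/3$. Also $\sum_{j<T}\zeta^2/\theta_j^2\le s/48$. Summing \eqref{rec} and using \eqref{miss} with $u=t$, we obtain
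\[
\sum_{j\le t+1}X_j\le\frac1{10}\sum_{j\le t}X_j+\Big(1+\frac23+\frac{64}3+8\Big)s\le36s .
\]
This closes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Fact \ref{rip}, \eqref{cond} implies \eqref{det} with probability at least $1-3e^{-\eta^2}$. It suffices to prove the statement for fixed $A$ and $\omega$. Note that \eqref{det} gives $\|a_i\|^2\le2m$ for all $i$.

\textbf{Step 1: Bound the error.} For $i\in B_t$ put $w_i=(\xs_i/\theta_t)^2>4$. Then $|c_{t,i}|\ge|\xs_i|/2>\theta_t$. In particular, $B_t$ is empty when the tests are skipped. By Lemma \ref{test},
\[
\EE\big[e^{\Lambda w_i\mathbf 1\{i\notin\Omega_t\}}\mid\text{past}\big]\le1+2e^{-\Lambda w_i}\le e^{\Lambda w_i/100},
\]
where we used $2e^{-4}<4/100$. The tests are independent. Moreover $\sum_{i\in B_t}w_i\le X_t$, because $h_t=-\xs$ on $B_t$. Hence
\begin{equation}\label{mgf}
\EE\big[e^{\Lambda(M_t-X_t/100)}\mid\text{past}\big]\le1 .
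\end{equation}
By Fact \ref{ville}, all partial sums of $M_t-X_t/100$ are at most $s$, except with probability $e^{-\Lambda s}$. Then \eqref{miss} holds, and Lemma \ref{sum} gives \eqref{rate}.

\textbf{Step 2: Bound the time.} On the same event $V_t\le8\|h_t\|^2+4\nu^2$, so
\begin{equation}\label{sumV}
\sum_{t<T}\frac{V_t}{\theta_t^2}\le288s+\frac{4\nu^2}{3\theta_T^2}\le288k .
\end{equation}
By Lemma \ref{sum}, at most $2s$ tested columns have $|c_{t,i}|>\theta_t/4$. When tests are run, $b_t\le1025\Lambda V_t/\theta_t^2$. The conditional expectations of the numbers of reads therefore sum to $O(\Lambda nk+msT)$ over all tests. Apply \eqref{conc} with $B=3m$ and $u=\Lambda s$. As $m\le n$, the actual number of reads obeys the same bound, except with probability $e^{-\Lambda s}$. The tests use $O(1)$ operations per read, and the remaining work is $O(ms)$ per iteration.
\end{proof}

\section{Proof of Theorem \ref{thm2}}
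Let $m_1=\lceil m/2\rceil$. In this proof $\rho_{2s}$, $\zeta$, and $\omega$ refer to the first $m_1$ rows. Apply a chi-square tail bound, and then Fact \ref{rip} with $\eta^2=s$, conditionally on $\omega$. Except with probability $Ce^{-s}$, we have \eqref{det}, $\zeta\le\nu/50$, and $|\|\omega\|^2/m_1-\nu^2|\le\nu^2/10$. We condition on such rows.

Put $\sigma_t^2=\|h_t\|^2+\nu^2$. Expanding $\|r_t\|^2$ shows that
\begin{equation}\label{sig}
1/2\le\hat\sigma_t^2/\sigma_t^2\le2
\end{equation}
whenever $h_t$ is $2s$-sparse and $V_t>0$. For the analysis we stop the method if $h_t$ ceases to be $2s$-sparse, and we let the reserve be infinite.

\textbf{Step 1: Bound the error.} Given the past and its residual $e_j\sim\mathcal N(0,\sigma_t^2)$, an unused row has law
\[
\mathcal N\big(-e_jh_t/\sigma_t^2,\ I-h_th_t^T/\sigma_t^2\big).
\]
Rows are selected by their residuals alone. Given these, define $U_{l,i}$ for all columns and rounds. Then $U_l=-(\hat\sigma_t^2/\sigma_t^2)h_t+g_l$, where the $g_l$ are independent centered Gaussian vectors with
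\begin{equation}\label{cov}
\operatorname{Cov}(g_l)\preceq\frac{\hat\sigma_t^2}{2^lb_t'\tau^2}I\preceq2^{-l-11}\theta_t^2I .
\end{equation}
Write $M_t=M_t'+M_t''$ for the losses in the prefilter and in the screening test. By \eqref{sig}, discarding $i\in B_t$ in round $l$ requires $|g_{l,i}|\ge|\xs_i|/4$. Hence
\[
M_t'\le16\sum_l\|(g_l)_{B_t}\|^2/\theta_t^2 .
\]
This Gaussian quadratic form has eigenvalues below $1/4$ and trace at most $|B_t|/64\le X_t/256$. Since $(1-2w)^{-1/2}\le e^{2w}$ on $[0,1/4]$, $M_t'$ satisfies \eqref{mgf} with $\Lambda=1$. So does $M_t''$, by the earlier argument.

Two applications of Fact \ref{ville} give \eqref{miss}, except with probability $2e^{-s}$. By Lemma \ref{sum} the method is then never stopped, and \eqref{rate} holds. As in \eqref{sumV}, $\sum_tV_t/\theta_t^2\le Ck$.

\textbf{Step 2: Bound the use of the reserve.} An iteration with $V_t\ge\theta_t^2$ selects at most $2\tau^2b_t'\le C\tau^2V_t/\theta_t^2$ rows. So at most $C\tau^2k$ rows are selected in total. By \eqref{sig}, each scanned row is selected with conditional probability at least
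\[
\PP\big(|\mathcal N(0,1)|\ge\sqrt2\,\tau\big)\ge ce^{-2\tau^2}=c\sqrt{k/m}.
\]
By Chernoff's bound, the probability of scanning $\lfloor m/2\rfloor$ rows and selecting fewer than $c'\sqrt{mk}$ of them is at most $e^{-c''\sqrt{mk}}\le e^{-s}$. Since $m/k$ exceeds a large constant, $c'\sqrt{mk}>C\tau^2k$. The actual reserve therefore suffices, and scanning it costs $O(ms)$.

\textbf{Step 3: Bound the time.} Let $i\notin S\cup\supp(x_t)$. The unused entries of column $i$ are independent of the residuals and of the other columns. By \eqref{cov}, the column survives each round with probability at most $1/4$. It thus costs at most $2b_t'$ reads on average in the prefilter, and reaches the screening test with probability at most $\tau^{-2}$.

So all but $2s$ columns cost at most $2b_t'+3b_t/\tau^2$ reads on average. By Step 2, no column costs more than $4m$ reads in one iteration. Apply \eqref{conc} to the costs truncated at $4m$, with $u=s$. Except with probability $e^{-s}$, the total is $O(nk/\tau^2+nT+msT)$, which is \eqref{time2}. \qed

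\section{Proof of Theorem \ref{thm3}}
\subsection{The case $\nu\ge\eps$}
We use the change of measure familiar from best-arm identification \cite{MT}. Take $s$ disjoint blocks of $p=\lfloor n/s\rfloor\ge4$ coordinates. In each block, independently, place the value $\alpha=8\eps/\sqrt s$ at a uniform position. Estimate that position by the largest entry of $\hat x$ in the block.

A wrong position contributes at least $\alpha^2/2$ to the squared error, so an accurate output has at most $s/32$ wrong blocks. At most $s/8$ blocks receive more than $8N/s$ reads. Hence some block is decoded correctly, using at most $8N/s$ reads in it, with probability above $1/2$. Simulating the other blocks, we obtain a procedure that makes at most $8N/s$ reads and finds a uniform index $i\le p$ from $y=\alpha a_i+\omega$ with probability above $1/2$.

Let $\PP_i$ be the law of its observations. Let $\PP_0$ be the law when $y$ has the same marginal but is independent of the matrix. Given $y$, the entries are independent under each law. By the chain rule,
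\[
\mathrm{KL}(\PP_0\|\PP_i)=\EE_0\sum_{j:\,(j,i)\text{ is read}}\kappa(y_j),
\]
where $\kappa(y_j)$ is the divergence from $\mathcal N(0,1)$ to the law of $A_{ji}$ given $y_j$ under $\PP_i$. Let $\overline{\mathrm{KL}}$ be the average over $i$. Pinsker's inequality gives $1/2\le1/p+(\overline{\mathrm{KL}}/2)^{1/2}$, so $\overline{\mathrm{KL}}\ge1/8$. The average number of reads per column is at most $16N/n$, and $\alpha^2/\nu^2\le128/k$.

If $f$ is the noise density, then $\kappa(y)=\log\EE e^{F(g)}-\EE F(g)$, where $F(g)=\log f(y-\alpha g)$ and $g\sim\mathcal N(0,1)$. For Laplace noise, $F$ is $(\sqrt2\alpha/\nu)$-Lipschitz. An $L$-Lipschitz function obeys $\log\EE e^{F-\EE F}\le L^2/2$ \cite[Theorem 5.5]{BLM}. Thus $\kappa\le128/k$, which proves (a).

For Gaussian noise, the conditional law is $\mathcal N(\alpha y_j/\sigma^2,\nu^2/\sigma^2)$ with $\sigma^2=\nu^2+\alpha^2$. Hence $\kappa(y_j)\le(64/k)(1+Y_j^2)$, where $Y_j=y_j/\sigma$ is standard Gaussian. We have $Y_j^2\le u+(Y_j^2-u)_+$ and $\EE(Y_j^2-u)_+\le2e^{-u/2}$. With $u=4\log(m/k)$,
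\[
\frac18\le\frac{64}k\Big(\frac{16N}n(1+u)+\frac{2k^2}m\Big).
\]
Since $m\ge Ck$, this proves (b) for $\nu\ge\eps$.

\subsection{The case $\nu<\eps$}
Here $s\le k\le2s$. An algorithm can add noise to its input, so we may take $\nu=0$. By scaling let $\eps=1/8$, and write $x=\xs$. Choose $S$ uniformly among the sets of size $s$, and $x_S$ uniformly on the unit sphere. We may assume that the algorithm is deterministic, never repeats a read, and succeeds with probability at least $3/4$ under this prior.

Put $d=\lceil s/100\rceil$ and $q=\lfloor c_0s/\log(m/s)\rfloor\ge1$. The constant $c_0$ is so small that $q\le s/100$ and $q\log(em/q)\le s/10$. We suppose that $N\le\beta nq$ for a small absolute constant $\beta$, and derive a contradiction. The constants below do not depend on $\beta$, and we may assume $s\le\beta n$. Let $\varphi_v$ be the $\mathcal N(0,v)$ density.

\textbf{Step 1: Classify the reads.} When a row has been read $\lceil\beta n\rceil$ times, call it \emph{full} and disclose its other entries at once. Disclosed entries are never counted as reads. The first $q$ reads in a column are \emph{early}, and the others are \emph{late}. At any time, let $R$ be the set of full rows, $H$ the set of columns with at least $q$ reads, and $D_j$ the set of columns read in row $j$. Then
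\[
|R|\le q,\qquad|H|\le\beta n,\qquad|D_j|\le2\beta n .
\]
Let $D_0$ be empty until termination, when it becomes the set of the $s$ largest entries of $\hat x$ in magnitude. We stop the run as soon as
\begin{equation}\label{hit}
|S\cap(H\cup D_j)|\ge d\quad\text{for some }0\le j\le m,
\end{equation}
and call this event $E$. A read adds at most one column to $H\cup D_j$. So $|S\cap(H\cup D_j)|\le d$ throughout, for every $j\ge1$.

Let $G_1$ be the event that $\|x_J\|^2\le1/2$ whenever $|J|\le d$. Let $G_2$ be the event that every submatrix of $A$ with at most $q$ rows and at least $s-d$ columns, all in $S$, has smallest singular value at least $\sqrt s/4$. Both have probability $1-O(e^{-cs})$. For $G_1$, write $x_S=g/\|g\|$, and use $\PP(\|g_J\|>\sqrt d+u)\le e^{-u^2/2}$ with $u=\sqrt s/2$ and $\binom sd\le e^{0.06s}$. For $G_2$, a $q\times(s-d)$ Gaussian matrix has smallest singular value below $\sqrt{s-d}-\sqrt q-u$ with probability at most $e^{-u^2/2}$ \cite[Theorem II.13]{DS}. Take $u=0.6\sqrt s$ and a union bound over at most $e^{0.16s}$ submatrices.

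If $\|\hat x-x\|\le1/8$, then $\|\hat x_{D_0}-x\|\le1/4$, and so $\|x_{D_0}\|^2>1/2$. Hence, on $G_1$, success implies $E$.

\textbf{Step 2: Construct a reference experiment.} For each row $j\ge1$ put
\[
v_j=1-\sum_{i\in D_j}x_i^2,\quad e_j=y_j-\sum_{i\in D_j}A_{ji}x_i,\quad\mu_j=\frac{e_j}{v_j}.
\]
Define $v_j',e_j',\mu_j'$ in the same way, but summing over late reads only. Given $x$, we have $y\sim\mathcal N(0,I)$. Given $x$ and the past, a newly read entry $A_{ji}$ has law $\mathcal N(x_i\mu_j,1-x_i^2/v_j)$, with density
\begin{equation}\label{dens}
a\mapsto\varphi_1(a)\,\varphi_{v_j-x_i^2}(e_j-x_ia)/\varphi_{v_j}(e_j).
\end{equation}

In the reference experiment $\QQ$, the pair $(x,y)$ has the same law. Early reads and disclosed entries are fresh $\mathcal N(0,1)$ variables. Late reads follow \eqref{dens} with $v_j',e_j'$ in place of $v_j,e_j$.

Under $\QQ$ the answers depend on $x$ only through $x_H$. Fix $j$, and continue the run until termination or until $|S\cap H|=d$. Reveal $x_i$ whenever $i$ joins $H$, and at the end reveal the coordinates in $D_j$ one at a time. At most $3\beta n$ coordinates are revealed. The prior is exchangeable, so each lies in $S$ with conditional probability at most $2s/n$. Therefore
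\begin{equation}\label{QE}
\QQ(E)\le(m+1)\frac{(6\beta s)^d}{d!}\le(m+1)(600e\beta)^{s/100}.
\end{equation}

\textbf{Step 3: Bound the likelihood ratio of the reads.} Fix $x\in G_1$ and work in the true experiment. Throughout the run, $1/2\le v_j\le v_j'\le1$. By \eqref{dens}, the product over all reads of the ratio of the true to the reference density telescopes to the final value of
\[
\mathcal L=\prod_{j=1}^m\varphi_{v_j}(e_j)/\varphi_{v_j'}(e_j').
\]
Thus $\EE\log\mathcal L$ is the expected sum of the divergences of the single reads. All the variances involved lie in $[1/2,1]$. With $\ell_j=v_j'-v_j$, the divergence of a read $(j,i)$ is therefore at most
\begin{align}
&Cx_i^2(1+\mu_j^2)&&\text{if it is early},\label{early}\\
&Cx_i^2\big((\mu_j-\mu_j')^2+\ell_j\big)&&\text{if it is late}.\label{late}
\end{align}

The innovation $\chi=x_i(A_{ji}-x_i\mu_j)$ is conditionally centered Gaussian, with variance at most $x_i^2$. Let $v_j^+=v_j-x_i^2$. The read changes $\mu_j$ by $-\chi/v_j^+$. Counting $y_j$ as a first increment, $\mu_j$ is thus a martingale with conditionally Gaussian increments of total variance at most $3$. By Fact \ref{ville}, its maximal modulus $\mu_j^*$ obeys $\PP(\mu_j^*>u)\le2e^{-u^2/6}$. Let $\Xi$ be the sum of the $q$ largest values of $(\mu_j^*)^2$. Truncation at $6\log(m/q)$ gives
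\[
\EE\,\Xi\le6q\log(m/q)+12q\le Cs .
\]
Each column has at most $q$ early reads, and $\|x\|=1$. So the terms \eqref{early} sum to at most $C(q+\Xi)$.

Next put $W_j=v_j'(\mu_j'-\mu_j)=e_j'-v_j'\mu_j$, which starts at zero. An early read changes $W_j$ by $v_j'\chi/v_j^+$, and a late read changes it by $\ell_j\chi/v_j^+$. Let $\bar\ell_j\le1/2$ be the final value of the nondecreasing quantity $\ell_j$. Then $W_j$ is a martingale with predictable variation at most $4\bar\ell_j+2\bar\ell_j^{\,2}\le5\bar\ell_j$. Doob's inequality gives $\EE\max W_j^2\le20\,\EE\bar\ell_j$. Since $\sum_j\bar\ell_j\le q$, the terms \eqref{late} have expected sum at most $Cq$.

Hence $\EE\log\mathcal L\le Cs$. Also $\EE(\log\mathcal L)_-\le\EE\mathcal L^{-1}=1$. By Markov's inequality, the event $G_3=\{(\log\mathcal L)_++\Xi\le C's\}$ has conditional probability at least $7/8$. With $G=G_1\cap G_2\cap G_3$, Step 1 now yields
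\begin{equation}\label{PE}
\PP(E\cap G)\ge1/2 .
\end{equation}

\textbf{Step 4: Integrate out the exact equations.} The full rows impose exact linear equations on $x$, so the two experiments can be mutually singular given $x$. We compare them after averaging over $x_{S\setminus H}$.

Fix $S$ and one of the finitely many sequences of read positions. This fixes $R$, $H$, $D_1,\dots,D_m$, and which reads are late. Let $a$ be the vector of entries at the read or disclosed positions. The run follows this sequence and ends in \eqref{hit} exactly when $(y,a)$ lies in a measurable set $F$. The set $F$ is the same in both experiments.

In the true model, $a$ is standard Gaussian and independent of $x$. Given $(a,x)$, the $y_j$ with $j\notin R$ are independent with densities $\varphi_{v_j}(e_j)$, while $y_R=A_{R,S}x_S$. On $F$, the events $G_1$ and $G_3$ are determined by $(y,a,x)$, and they imply
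\begin{align}
\prod_{j\notin R}\varphi_{v_j}(e_j)
&=\mathcal L\prod_{j\in R}\sqrt{2\pi v_j}\,e^{v_j\mu_j^2/2}\prod_{j=1}^m\varphi_{v_j'}(e_j')\notag\\
&\le e^{Cs}\prod_{j=1}^m\varphi_{v_j'}(e_j').\label{dom}
\end{align}
The last expression is a function of $(y,a,x_H)$ only.

After applying \eqref{dom}, we retain just two consequences of $G$: that $\|x_H\|^2\le1/2$, and that the singular values of $A_{R,S\setminus H}$ are at least $\sqrt s/4$. Given $(a,x_H)$, the vector $x_{S\setminus H}$ is uniform on a sphere of radius $\varrho\ge1/\sqrt2$ in dimension $s'\in[s-d,s]$. Its projection onto $r=|R|\le s'-2$ dimensions has density at most
\[
\frac{\Gamma(s'/2)}{\Gamma((s'-r)/2)\,(\pi\varrho^2)^{r/2}}\le s^{r/2}.
\]
So the conditional density of $y_R$ is at most $4^q$. Writing $\varphi(a)$ for the standard Gaussian density, we obtain
\[
\PP(F\cap G\mid S)\le e^{Cs}4^q\,\EE_{x_H}\!\int_F\varphi(a)\prod_{j=1}^m\varphi_{v_j'}(e_j')\,dy\,da .
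\]
The reference densities telescope, so the expectation on the right equals $\QQ(F\mid S)$. Sum over the sequences of positions and average over $S$. By \eqref{QE} and \eqref{PE},
\[
1/2\le e^{C's}(m+1)(600e\beta)^{s/100}.
\]
As $\log m\le s$, this is false for a small enough absolute constant $\beta$. Therefore $N>\beta nq\ge cnk/\log(m/k)$. \qed

\end{document}
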